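\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Inverting Residual Networks with a Supremum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that a residual network is invertible whenever each of its residual blocks has Lipschitz constant below one. The usual proofs find approximate preimages and turn them into an exact one by means of continuity together with completeness or compactness. Our proof has no approximation stage. It writes down each coordinate of the preimage as a supremum and checks the result by one substitution. Existence and uniqueness come from the same triangle inequality, and the only input from analysis is the least upper bound axiom. The known stability and convergence bounds follow with unchanged constants.
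\end{abstract}

\section{Introduction}

A network that maps $\R^d$ bijectively onto itself can be run in both directions, so it can serve as a feature extractor and as a generative model. \citet{behrmann} showed that residual networks have this property as soon as every residual block is a contraction. Their proof reduces the claim to the fixed point theorem of \citet{banach}, which carries all of the difficulty.

Several short arguments can stand in for that citation. The simplest we know are the proof of \citet{palais} and, in finite dimension, the folklore proof that minimizes the reconstruction error. Both work in two stages. They show that the error can be made smaller and smaller, and then they use a topological property of $\R^d$ and the continuity of the block to reach a point where it is zero.

We replace both stages by a direct construction. To every point $a$ we attach a cube, which contains $a$ only if $a$ is the desired preimage. One triangle inequality shows that any two of these cubes meet. Cubes are products of intervals, so they then all share a point. That point lies in its own cube, and is therefore the preimage.

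The simplification is in what the proof needs: no convergent sequence, series, continuity argument or compactness. The earlier proofs also take only a few lines once the theorems they invoke are granted, and we do not claim to beat them in printed length. Here the few lines, given in Appendix~\ref{app:proofs}, are the whole argument from the axioms of the real numbers. The ingredients are classical and are credited in Section~\ref{sec:related}. We are not aware of an earlier proof that combines them in this way.

\section{Proving Invertibility without Limits}
\label{sec:main}

We write $\Lip(g)$ for the Lipschitz constant of $g$ in the Euclidean norm, and $|v| := \max_i |v_i|$ for the maximum norm, so that $|v| \le \|v\|_2 \le \sqrt d\,|v|$. The following is Theorem~1 of \citet{behrmann}, with no added hypothesis.

\begin{theorem}[Invertibility of ResNets with contractive blocks]
\label{thm:main}
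Let $g_1,\dots,g_T:\R^d\to\R^d$ satisfy $\Lip(g_t)<1$ for every $t$. Then $(I+g_1)\circ\dots\circ(I+g_T)$ is a bijection of $\R^d$.
\end{theorem}

To describe the construction, take one layer $F=I+g$ with $L:=\Lip(g)<1$ and an output $y$. The preimages of $y$ are the fixed points of $f(a):=y-g(a)$. We fix one integer $n\ge1$ with $\sqrt d\,L^n\le\frac13$ and set
\begin{align}
\label{eq:def}
  h := \underbrace{f\circ\dots\circ f}_{n\text{ times}},
  \qquad r(a) := \tfrac12\,|a-h(a)| .
\end{align}
Any $n\ge 3\sqrt d/(1-L)$ will do, since Bernoulli's inequality gives $L^n\big(1+n(1-L)\big)\le \big(L(2-L)\big)^n\le1$.

The cube attached to $a$ is
\begin{align*}
  Q(a) := \{\,z\in\R^d : |z-h(a)|\le r(a)\,\}.
\end{align*}
It is centered at $h(a)$ and reaches halfway back to $a$, so it contains $a$ only if $h(a)=a$. The constant $\frac13$ is chosen so that any two of the cubes meet. A point common to all of them is the unique fixed point of $h$, and it is fixed by $f$ because $f$ commutes with $h$.

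\subsection{Isolating the Existence Step}

One might suspect that a convergent iteration is concealed in the choice of the common point. The next statement, which is not needed for Theorem~\ref{thm:main}, shows that this step works even where iteration fails.

\begin{proposition}[Fixed points from intersecting cubes]
\label{prop:cubes}
Let $0\le k<1$, and let $h:\R^d\to\R^d$ be any map such that
\begin{align}
\label{eq:kannan}
  |h(a)-h(b)| \le k\,\big(|a-h(a)|+|b-h(b)|\big)\qquad\text{for all } a,b\in\R^d .
\end{align}
Then $h$ has exactly one fixed point. For $k=1$ there may be none.
\end{proposition}

For example, define $h$ on $\R$ by $h(a)=-2a$ for rational $a$ and $h(a)=-3a$ for irrational $a$. Then $|h(a)|\le\frac34|a-h(a)|$, so \eqref{eq:kannan} holds with $k=\frac34$. At every $a\neq0$ this map is discontinuous, one step increases the error $|a-h(a)|$, and the orbit is unbounded. The cubes locate the fixed point nonetheless.

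\section{Recovering the Inverse and its Bounds}

The proof of Theorem~\ref{thm:main} yields an exact expression for the inverse of a layer.

\begin{corollary}[Formula for the inverse]
\label{cor:formula}
Let $F=I+g$ with $\Lip(g)<1$, let $y\in\R^d$, and let $h$ be as in \eqref{eq:def}. Then
\begin{align*}
  F^{-1}(y)_i=\max_{a\in\R^d}\Big(h_i(a)-\tfrac12|a-h(a)|\Big),\qquad i=1,\dots,d .
\end{align*}
\end{corollary}

The maximum ranges over all of $\R^d$, so fixed-point iteration remains the practical way to invert a layer. \citet{behrmann} accompany their theorem with a rate for this iteration and with a stability estimate (their equation~(1) and Lemma~2). Once the preimage is known to exist, both follow from a short standard calculation.

\begin{corollary}[Stability and rate of convergence]
\label{cor:bounds}
Let $F=I+g$ with $L=\Lip(g)<1$. Then $\Lip(F)\le 1+L$ and $\Lip(F^{-1})\le 1/(1-L)$. For any $y,x^0\in\R^d$, the iterates $x^{m+1}:=y-g(x^m)$ satisfy
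\begin{align*}
  \|F^{-1}(y)-x^m\|_2\le\frac{L^m}{1-L}\,\|x^1-x^0\|_2 .
\end{align*}
\end{corollary}

\begin{table}[t]
\centering
\small
\begin{tabular}{l|cccc|c}
Proof & Banach & Palais & Boyd--Wong & Minimization & Cubes\\ \midrule
No Cauchy sequences or nested sets & \xmark & \xmark & \xmark & \cmark & \cmark\\
No compactness & \cmark & \cmark & \cmark & \xmark & \cmark\\
No continuity step & \xmark & \xmark & \xmark & \xmark & \cmark\\
No separate estimate for uniqueness & \xmark & \cmark & \cmark & \xmark & \cmark\\
Powers of $f$ used & all & all & all & $f$ & $f,\ f^n$\\
Valid in every Banach space & \cmark & \cmark & \cmark & \xmark & \xmark\\
\bottomrule
\end{tabular}
\caption{Five ways to prove Theorem~\ref{thm:main}. The first four are recalled in Section~\ref{sec:short}. The last row concerns generality that the theorem, a statement about $\R^d$, does not require.}
\label{tab:comparison}
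\end{table}

\section{Related Work}
\label{sec:related}

\subsection{Short Proofs of the Contraction Principle}
\label{sec:short}

We recall the competing arguments in terms of the reconstruction error $\rho(a):=\|F(a)-y\|_2=\|a-f(a)\|_2$. Table~\ref{tab:comparison} lists what each one requires.

\textbf{Proofs by completeness:} \citet{banach} bounds the steps of an orbit of $f$ by a geometric series. \citet{palais} avoids the series through the inequality $(1-L)\|a-b\|_2\le\rho(a)+\rho(b)$, which, with the decay of $\rho$ along an orbit, shows that the orbit is Cauchy. Both then take a limit and identify it by continuity. \citet{boydwong} instead apply Cantor's intersection theorem to the closed sets $\{\rho\le 1/m\}$. Our inequality \eqref{eq:meet} comes from the same rearrangement as that of Palais. The difference is that we apply it to all points at once, and a substitution takes the place of the Cauchy estimate, the limit and the continuity step.

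\textbf{Proof by minimization:} The function $\rho$ is continuous and satisfies $\rho(a)\ge(1-L)\|a\|_2-\rho(0)$. By the Heine--Borel and extreme value theorems it has a minimizer $x$, and $\rho(f(x))\le L\rho(x)$ forces $\rho(x)=0$. This adapts the textbook proof of the compact case of the theorem of \citet{edelstein}. It appeals to the Lipschitz hypothesis four times, for continuity, growth, descent and uniqueness. We appeal to it once, to obtain \eqref{eq:meet}, and need neither theorem. Our one extra step is the passage between $f$ and a power of $f$, a standard device \citep{bryant}.

\textbf{Proof by elimination:} Following Dini, \citet{oliveira} proves the inverse function theorem without compactness or fixed point theorems, by induction on the dimension and the intermediate and mean value theorems. His aim is close to ours, but that result is local and concerns $C^1$ maps.

\subsection{Intersecting Balls and Lipschitz Extension}

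That pairwise intersecting cubes have a common point is the basic example of the binary intersection property of \citet{nachbin} and of hyperconvexity \citep{aronszajn}. This property underlies the fixed point theorems of \citet{sine} and \citet{soardi} for nonexpansive maps. Our supremum is an instance of the extension formula of \citet{mcshane}: each $h_i(a)$ is a $\frac12$-Lipschitz function of $a-h(a)$, and we evaluate its extension at $0$.

The closest precedent in spirit is \citet{minty}, who derived the surjectivity of $I+A$, for maximal monotone $A$, from an extension theorem of Kirszbraun type. Extension theorems for the Euclidean norm are harder than Theorem~\ref{thm:main} itself. Passing to a power of $f$ absorbs the factor $\sqrt d$ and lets us work in the maximum norm, where extension takes one line.

\subsection{Kannan Maps}

Condition \eqref{eq:kannan} is due to \citet{kannan}, who proved by iteration that it gives a fixed point in every complete metric space when $k<\frac12$. It is well known that contractions with constant below $\frac13$ satisfy his condition, and \eqref{eq:meet} is the endpoint case of that observation. Constants above $\frac12$ have been considered by \citet{goehde}. We include Proposition~\ref{prop:cubes} to explain the mechanism of the proof and claim no priority for it.

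\section{Conclusions}

The invertibility of ResNets with contractive blocks follows from a triangle inequality, a supremum and a substitution. The argument covers every dimension, every depth and every Lipschitz constant below one, and it assumes no smoothness.

It has two limitations. First, it compares the Euclidean norm with the maximum norm, so it does not replace the contraction principle in general complete metric spaces. Second, it describes the inverse exactly but offers no faster way to compute it.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}\textbf{(Theorem \ref{thm:main})}\\
Bijections compose, so it suffices to show that $f=y-g$ has exactly one fixed point whenever $y\in\R^d$ and $L=\Lip(g)<1$. Choose $n\ge1$ with $\sqrt d\,L^n\le\frac13$, and put $h=f^n$ and $r(a)=\frac12|a-h(a)|$. For all $a,b$,
\begin{align*}
  3\,|h(a)-h(b)| \;\le\; 3L^n\|a-b\|_2 \;\le\; |a-b| \;\le\; 2r(a)+|h(a)-h(b)|+2r(b),
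\end{align*}
and hence
\begin{align}
\label{eq:meet}
  |h(a)-h(b)|\le r(a)+r(b).
\end{align}
Thus $h_i(a)-r(a)\le h_i(b)+r(b)$ in each coordinate $i$. So $x_i:=\sup_a\big(h_i(a)-r(a)\big)$ is finite, and
\begin{align*}
  h_i(b)-r(b)\le x_i\le h_i(b)+r(b)\qquad\text{for every } b\in\R^d .
\end{align*}
Taking $b=x:=(x_1,\dots,x_d)$ gives $|x-h(x)|\le r(x)=\frac12|x-h(x)|$, so $h(x)=x$.

By \eqref{eq:meet}, $h$ has no other fixed point, and therefore neither has $f$. Finally, $h(f(x))=f(h(x))=f(x)$, so $f(x)$ is a fixed point of $h$ and must equal $x$.
\end{proof}

\begin{proof}\textbf{(Proposition \ref{prop:cubes})}\\
With $r(a):=k|a-h(a)|$, the hypothesis is \eqref{eq:meet}, which allows at most one fixed point. The same supremum gives a point $x$ with $|x-h(b)|\le r(b)$ for all $b$. Taking $b=x$ yields $|x-h(x)|\le k|x-h(x)|$, so $h(x)=x$.

For $k=1$, define $h$ on $\R$ by $h(a)=-1$ if $a\ge0$ and $h(a)=1$ if $a<0$. Then $|a-h(a)|\ge1$ and $|h(a)-h(b)|\le2$ for all $a,b$, so \eqref{eq:kannan} holds and no point is fixed.
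\end{proof}

\begin{proof}\textbf{(Corollary \ref{cor:formula})}\\
The proof of Theorem~\ref{thm:main} defines the coordinates of $x=F^{-1}(y)$ as these suprema. Each is attained at $a=x$, because $h(x)=x$.
\end{proof}

\begin{proof}\textbf{(Corollary \ref{cor:bounds})}\\
Since $F(a)-F(b)=(a-b)+(g(a)-g(b))$, the triangle inequality gives
\begin{align*}
  (1-L)\|a-b\|_2\le\|F(a)-F(b)\|_2\le(1+L)\|a-b\|_2 .
\end{align*}
As $F$ is bijective, these are the two Lipschitz bounds. Let $x=F^{-1}(y)$. The map $f=y-g$ is $L$-Lipschitz and fixes $x$, and $F(x)-F(x^0)=y-g(x^0)-x^0=x^1-x^0$. Therefore
\[
  \|x-x^m\|_2\le L^m\|x-x^0\|_2\le\frac{L^m}{1-L}\,\|x^1-x^0\|_2 . \qedhere
\]
\end{proof}

\end{document}
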